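# Sample Complexity of Abstract Symbol Reasoning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can learn rules that depend on which tokens of a string are equal, and then apply these rules to tokens never seen in training. Boix-Adserà et al. (2024) proved this for *template tasks* at infinite width, with unspecified task-dependent constants, and asked for tight bounds on the data and width required. We determine the data requirement of every template task up to a logarithmic factor. With $r$ equally likely templates of length $k$, a one-layer, one-head transformer with normalization learns the task by two-stage gradient descent from $O(r\log r)$ examples. It uses $O(r\log r)$ neurons and a polynomial embedding dimension. In contrast, the infinite-width kernel of the earlier work can require $k^{(1-o(1))\log_2 r}$ examples. The upper bound rests on a mechanism that Huang et al. (2026) found in factual recall: unequal attention weights let a quadratic function of one pooled vector detect which positions belong together.

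## 1 Introduction

A learner who sees "ga ga ti ti" labeled positive and "ga ti ti ga" labeled negative, along with similar examples, should be able to label "wo wo fe fe". The tokens are new, but their pattern of equalities is familiar. Tests of this kind go back to Marcus et al. (1999).

Boix-Adserà et al. (2024) formalized them as template tasks. They proved that an infinitely wide one-layer transformer, with only its last layer trained, generalizes to unseen symbols. Their proof shows that a task-dependent matrix is generically invertible but does not bound its inverse. It therefore leaves open whether polynomially many examples suffice, and they list tight bounds on data and width as an open direction.

We approach this question through an idea from a different problem. Huang et al. (2026) study a transformer that infers a hidden relation from (subject, answer) pairs. Under uniform attention, their model confuses the true pairing with the swapped one. A perturbation breaks this symmetry, and a quadratic MLP then separates the two pairings through products of attention weights.

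A template is also a grouping of positions. We show that the same products separate any family of templates, and that normalization supplies the quadratic function. The resulting feature does not depend on which symbols fill the template.

### 1.1 Our Results

Let $k$ be the string length, $r$ the number of templates, $p$ the probability of the rarest template, and $\sigma^2$ the label noise variance.

In Section 4 we prove that gradient descent reaches error $\epsilon$ on all templates, with unseen symbols, from
$$O\big(p^{-1}(1+\sigma^2/\epsilon^2)\log r\big)$$
examples. The model has one head and $O(p^{-1}\log r)$ neurons. Neither bound depends on $k$ or on the vocabulary size.

In Section 5 we show that no learner improves this sample bound by more than the logarithmic factor. We also show that, with orthonormal embeddings, our architecture needs $\Omega(r)$ neurons in the worst case.

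Finally, we prove that the kernel of Boix-Adserà et al. admits no polynomial guarantee. On an explicit task with about $k$ templates, it needs $k^{(1-o(1))\log_2 k}$ examples, while our algorithm needs $O(k\log k)$.

### 1.2 Related works

**Reasoning with abstract symbols.** The closest work is Boix-Adserà et al. (2024), whose task we adopt. Their theoretical model omits the skip connection and normalization, both of which we use. Guan and Bradic (2026) analyze kernel logistic classification of templates and the effect of symbol collisions in finite samples. Tong and Pehlevan (2025) compare lazy and feature learning on the same/different task. To our knowledge, no earlier work gives polynomial bounds for transformers on all template tasks, or a superpolynomial lower bound for the transformer kernel on such tasks.

**Unequal attention and normalization.** We take from Huang et al. (2026) the position-only attention head, the use of a perturbation to break symmetry, and the product formula for the gap between two pairings. Their model reads stored facts about known tokens, whereas ours must handle tokens about which nothing is stored. Rajaraman et al. (2024) and Ekbote et al. (2025) combine geometric attention weights with normalization to construct higher-order induction heads. Merrill and Sabharwal (2024) use normalization to build equality tests.

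**Feature learning and kernels.** Taking one gradient step on the first layer and then fitting the second follows Damian et al. (2022) and Ba et al. (2022). Placing ReLU kinks using the data is in the spirit of Steinwart (2019). Parities are the usual hard instances for kernels (Daniely and Malach, 2020), but bounds that hold for all kernels cannot give our result. The kernel that directly compares equality patterns learns our hard task from $O(r\log r)$ examples.

## 2 Preliminaries

### 2.1 Transformer architecture

**Embedding.** Each token $u$ in the vocabulary $\mathcal V$ has a fixed unit embedding $\phi(u)\in\mathbb R^d$, and a classification token has unit embedding $\phi_0$. The embeddings are *$\nu$-incoherent* if any two distinct ones have inner product at most $\nu$ in absolute value. Independent random unit vectors have this property with probability $1-\delta$ once $d\ge C\nu^{-2}\log(|\mathcal V|/\delta)$.

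**Architecture.** The classification token attends to a string $x\in\mathcal V^k$. As in Huang et al., the attention logits $\theta\in\mathbb R^k$ depend only on position, and the values are the token embeddings. With $w=\mathrm{softmax}(\theta)$, the model computes
$$h(x)=\phi_0+\sum_{i=1}^k w_i\phi(x_i),\qquad \hat h(x)=\frac{h(x)}{\|h(x)\|},$$
$$f(x)=a_0+\sum_{j=1}^M a_j\,\mathrm{ReLU}\big(\langle v_j,\hat h(x)\rangle+b_j\big).$$
Up to scale, $\hat h$ is the RMS normalization of the residual stream.

### 2.2 Template tasks

**Definition 1 (Template task).** A *template* is a string of length $k$ whose entries are tokens or wildcards. An *instance* replaces its distinct wildcards by distinct tokens that do not occur in the template. These tokens are called *fillers*.

A task consists of $r\ge2$ templates, no two equal up to renaming wildcards, together with a distribution $\pi$ on them and labels $f^*(z)\in[-1,1]$. An example is generated as follows:

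1. Draw a template $z\sim\pi$.
2. Choose fillers to obtain an instance $x$.
3. Return $(x,y)$, where $y=f^*(z)+\mathcal N(0,\sigma^2)$.

Templates and noise are drawn independently across examples, and the learner is not told the templates. We write $p=\min_z\pi(z)>0$. Tokens that occur in some template are *literals*, and they form the set $\mathcal V_0$.

We train on two batches $D_1,D_2$ with $n$ examples in total.

**Assumption 1.** No filler in either batch is a literal, and the two batches have no filler in common.

Boix-Adserà et al. draw fillers independently across examples, using each token with probability at most $1/\rho$. In that setting, a union bound shows that Assumption 1 fails with probability at most $kn(r+n)/\rho$, so a polynomial diversity $\rho$ suffices. The assumption also holds if the batches use two disjoint pools of just $k$ non-literal tokens each.

An instance is *admissible* if none of its fillers is a literal or a filler of $D_1$. This includes all strings in $D_2$ and all instances filled with new symbols.

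### 2.3 Training loss

We use the squared loss
$$L(D)=\frac1{2|D|}\sum_{(x,y)\in D}(f(x)-y)^2.$$

## 3 Attention weights as a code for templates

For a template $z$, define
$$q_z=\sum_{i,j:\,z_i=z_j}w_iw_j,\qquad c_z=(1+q_z)^{-1/2},\qquad \ell_z(u)=\sum_{i:\,z_i=u}w_i\quad(u\in\mathcal V_0).$$
The *code* of $z$ is $\mu_z=c_z\,(1,\ell_z)\in\mathbb R^{1+|\mathcal V_0|}$.

With orthonormal embeddings, every instance of $z$ satisfies $\|h(x)\|^2=1+q_z$. If its fillers are not literals, then $\mu_z$ lists the coordinates of $\hat h(x)$ along $\phi_0$ and the literals. Normalization thus writes the equality pattern into a direction shared by all strings.

**Lemma 1.** Let $\theta$ be uniform on $[0,1]^k$, and put $\kappa=\delta^2/(240r^4k^2)$. With probability at least $1-\delta$, all templates $z\ne z'$ satisfy
$$\max\big\{|\langle\mu_z,\mu_z-\mu_{z'}\rangle|,\ |\langle\mu_{z'},\mu_z-\mu_{z'}\rangle|\big\}\ge\kappa .$$

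**Proof sketch.** If the templates place their literals differently, some coordinate of $\ell_z-\ell_{z'}$ is a nonzero linear form in $w$. Otherwise $q_z-q_{z'}$ is a nonzero multilinear quadratic form. Both have integer coefficients, so they are unlikely to be small at a random point. The full proof is in Appendix A.

**Remark.** There are exponentially many equality patterns, so one bounded scalar cannot separate all of them by a polynomial gap. The lemma separates only the $r$ patterns in the task, and it does so without knowing them.

## 4 Training dynamics for template tasks

**Theorem 1.** Fix $\epsilon,\delta\in(0,1/2)$, and set
$$M=|D_1|=\Big\lceil\frac1p\ln\frac r\delta\Big\rceil,\qquad |D_2|=\Big\lceil\frac{16}p\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\ln\frac{2r}\delta\Big\rceil .$$
Let $\nu_0,\lambda,\eta,t$ be given by (1) below, and let the embeddings be $\nu_0$-incoherent. With probability at least $1-8\delta$, for every choice of fillers satisfying Assumption 1, the output of Algorithm 1 satisfies
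$$|f(x)-f^*(z)|\le\epsilon$$
for every template $z$ and every admissible instance $x$ of $z$. The quantities $1/\nu_0$ and $t$ are polynomial in $k$, $1/p$, $\sigma$, $1/\epsilon$ and $1/\delta$.

> **Algorithm 1: Two-stage perturbed gradient descent**
>
> **Initialization.** Draw $\theta$ uniformly from $[0,1]^k$ and keep it fixed. Set $v_j=0$ and $a_j=b_j=1$ for $1\le j\le M$, and set $a_0=-M$.
>
> **Stage 1.** Add independent standard Gaussians to the labels of $D_1$. Take one gradient step of size $1$ on $L(D_1)$ in the variables $v_1,\dots,v_M$.
>
> **Stage 2.** Set $b_j=-\langle v_j,\hat h(x_j')\rangle$, where $x'_j$ is the $j$-th string of $D_2$. Starting from $a=(a_0,\dots,a_M)=0$, take $t$ gradient steps of size $\eta$ on $L(D_2)+\frac\lambda2\|a\|^2$ in the variable $a$.

With $B=\sqrt{(2+\sigma^2)/\delta}$ and $g=\delta\kappa/(r^2M)$, the parameters are
$$\sqrt\lambda=\frac{\epsilon pg}{128B},\qquad \nu_0=\frac{\epsilon\sqrt\lambda}{256B^2\sqrt M},\qquad \eta=\frac1{6B^2M},\qquad t=\Big\lceil\frac1{\eta\lambda}\ln\frac{9B^2\sqrt M}{\epsilon\sqrt\lambda}\Big\rceil. \tag{1}$$

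### 4.1 Warm up: two templates of length four

Consider the wildcard templates $\mathsf{AABB}$ and $\mathsf{ABBA}$. Under uniform attention, the strings $aabb$ and $abba$ have the same hidden state, so no MLP can distinguish them. For general weights,
$$\begin{aligned}q_{\mathsf{AABB}}-q_{\mathsf{ABBA}}&=(w_1+w_2)^2+(w_3+w_4)^2-(w_1+w_4)^2-(w_2+w_3)^2\\&=2(w_1-w_3)(w_2-w_4).\end{aligned}$$
This is exactly the logit gap between the correct and confusing relations in Huang et al. Once it is nonzero, a neuron that reads the direction $\phi_0$ sees different values $c_z$ on the two templates, whatever the fillers.

### 4.2 Analysis of the first stage

At initialization $f=0$ and every ReLU is active. Writing $\tilde y_i$ for the perturbed labels, Stage 1 therefore sets every $v_j$ to
$$v=\frac1M\sum_{i=1}^M\tilde y_i\,\hat h(x_i).$$
This vector also has components along the fillers of $D_1$, but admissible strings are nearly orthogonal to them.

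**Lemma 2.** With probability at least $1-4\delta$, we have $\|v\|\le B$, and there are numbers $s_z$, pairwise at least $g$ apart, such that every admissible instance $x$ of $z$ satisfies
$$|\langle v,\hat h(x)\rangle-s_z|\le16B\nu_0.$$

One gradient step thus maps the task to $r$ separated clusters on a line.

### 4.3 Analysis of the second stage

With high probability, the new biases put a kink in each cluster. The output layer can then fit each cluster separately. Let $\bar y_z$ be the mean label of the examples in $D_2$ with template $z$.

**Lemma 3.** Suppose the conclusion of Lemma 2 holds. Outside an event of probability $3\delta$, the trained model satisfies $|f(x)-\bar y_z|\le\epsilon/2$ for every admissible instance $x$ of every template $z$.

The model therefore matches an estimator that is told the template of each string. Both lemmas and Theorem 1 are proved in Appendix B.

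## 5 Lower bounds

### 5.1 Data and width

**Proposition 1.** Fix any templates, distribution $\pi$ and law of the fillers, and let $\epsilon<1/2$. Suppose that, for every $f^*$, a learner attains error at most $\epsilon$ on all templates with probability at least $3/4$. Then it uses
$$n\ge\max\Big\{\frac1{2p},\ \frac{\sigma^2}{16p\epsilon^2}\Big\}$$
examples.

**Proposition 2.** Let the vocabulary be infinite, with orthonormal embeddings. Take any $r\ge Ck\log k$ templates without literals, where $C$ is an absolute constant. There are labels in $\{\pm1\}$ with the following property. Any model of Section 2.1 with error at most $1/2$ on all instances avoiding some finite set of tokens has $M>r/4-1$.

The proofs are in Appendix C.

### 5.2 The transformer kernel

We recall the kernel of Boix-Adserà et al., which describes last-layer training with infinitely many heads and infinite width. Append the classification token as $x_{k+1}$. Take independent standard Gaussians $\xi_u$ for tokens and $\zeta_i$ for positions, and put
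$$w(x)=\mathrm{softmax}\Big(\big(\beta(\xi_{x_i}+\gamma\zeta_i)\big)_{i\le k+1}\Big),$$
$$K_{\rm att}(x,x')=\mathbb E\sum_{i,j}w_i(x)w_j(x')\big(\mathbf 1\{x_i=x'_j\}+\gamma^2\mathbf 1\{i=j\}\big).$$
Here $\beta$ is the inverse temperature and $\gamma$ is the scale of the positional embeddings. For an activation $\psi$, the kernel is $K(x,x')=\mathbb E[\psi(U_x)\psi(U_{x'})]$, where $U$ is a centered Gaussian process with covariance $K_{\rm att}$.

Let $\mathrm{var}(Q)$ be the variance of $\psi$ under $\mathcal N(0,Q)$. Call $\psi$ *$\Lambda$-regular* if
$$0<\mathrm{var}(Q')\le\Lambda\,\mathrm{var}(Q)<\infty\qquad\text{whenever }0<Q\le Q'\le2Q.$$
ReLU is $2$-regular. Boix-Adserà et al. use $\psi(s)=\cos(b_1s+b_2)$, for which
$$\mathrm{var}(Q)=\tfrac12\big(1-e^{-b_1^2Q}\big)\big(1-e^{-b_1^2Q}\cos2b_2\big).$$
Each factor is nonnegative and either concave or decreasing in $Q$. Hence this activation is $4$-regular for all $b_1\neq0$ and all $b_2$.

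For $S\subseteq[m]$, let $z_S$ be the template with the same wildcard at positions $2a-1$ and $2a$ for each $a\in S$, and otherwise distinct wildcards. The *parity task* consists of these $r=2^m$ templates, equally likely, with labels $(-1)^{|S|}$.

**Theorem 2.** Let $\psi$ be $\Lambda$-regular and $\beta$ arbitrary. Put
$$\Gamma=1+\gamma^2,\qquad J=\Big\lfloor\frac{k}{2\ln(k+1)}\Big\rfloor,\qquad R=\frac{\sqrt J}{200\,\Gamma m},$$
and suppose $R\ge2$. Fit kernel ridge regression with kernel $K$ and any nonnegative ridge to $n$ noiseless examples of the parity task with pairwise disjoint fillers. If the error on instances with new fillers is at most $1/2$ for every template, then
$$n\ge\frac{R^{2m}}{24\Lambda\Gamma}.$$

For fixed $\gamma,\Lambda$ and $m=k^{o(1)}$, the bound is $k^{(1-o(1))\log_2r}$. It holds even if $\beta$, $b_1$, $b_2$ and the ridge are tuned to the task. Disjoint fillers correspond to the limit $\rho\to\infty$, where the earlier guarantee is strongest. They also satisfy Assumption 1, so Theorems 1 and 2 compare the two methods on the same data.

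**Proof sketch.** By positive correlation, the mixed differences of an expected attention weight with respect to the other pairs are nonnegative. Their sum is then bounded, and symmetry among the pairs makes each one small. It follows that the kernel extends to a bounded holomorphic function on a polydisc of radius $R$. Cauchy's estimate bounds its parity component by a multiple of $(R-1)^{-2m}$. See Appendix D.

## 6 Conclusion

Unequal attention weights and normalization turn the template of a string into a linear feature that does not depend on its fillers. This gives the optimal sample complexity for every template task up to a logarithm, while the transformer kernel can require superpolynomially many examples.

Some gaps remain. Our embedding dimension is $\tilde O(k^4r^{17}\log|\mathcal V|)$ for uniform $\pi$ and fixed $\sigma,\epsilon,\delta$, and we do not claim that these exponents are tight. The algorithm trains in stages and resets the biases, so joint training is not covered. For $r$ about $k$, Theorem 2 is superpolynomial when $|\gamma|\le k^{1/4-c}$ for a fixed $c>0$, but it does not cover all positional scales.

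## A Proof of Lemma 1

The variables $t_i=e^{\theta_i}$ are independent, lie in $[1,e]$, and have density at most $1$. We have $w_i=t_i/Z$ with $Z\le ek$. Also $0\le q_z\le1$, so $2^{-1/2}\le c_z\le1$. Put $\alpha=\delta/(2r^2)$.

If $A(t)$ is a nonzero linear form with coefficients in $\{0,\pm1\}$, conditioning on all but one variable gives
$$\Pr(|A|\le\alpha)\le2\alpha. \tag{2}$$

Now let $P=\sum_{i<j}\varepsilon_{ij}t_it_j$ be nonzero, with coefficients in $\{0,\pm1\}$. Write $P=t_iA+A'$, where $A$ is as above and neither $A$ nor $A'$ involves $t_i$. When $|A|>\alpha$, the condition $|P|\le\alpha^2$ confines $t_i$ to an interval of length at most $2\alpha$. Hence
$$\Pr(|P|\le\alpha^2)\le4\alpha. \tag{3}$$

Fix $z\ne z'$ and write $\Delta=\mu_z-\mu_{z'}$.

**Case 1: some literal $u$ occupies different sets of positions in $z$ and $z'$.** By (2), $|\ell_z(u)-\ell_{z'}(u)|\ge\alpha/(ek)$ except with probability $2\alpha$. The identity
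$$c_z\big(\ell_z(u)-\ell_{z'}(u)\big)=\Delta_u-\ell_{z'}(u)\Delta_0$$
then gives $\|\Delta\|\ge\alpha/(2ek)$. Since $\langle\mu_z,\Delta\rangle-\langle\mu_{z'},\Delta\rangle=\|\Delta\|^2$, one of these inner products has absolute value at least $\alpha^2/(8e^2k^2)\ge\kappa$.

**Case 2: the literals are placed identically.** Then $\ell_z=\ell_{z'}$, and the wildcards partition the remaining positions differently. Thus $q_z-q_{z'}=2P/Z^2$ for a form $P$ as in (3). Except with probability $4\alpha$, we have $|q_z-q_{z'}|\ge2\alpha^2/(ek)^2$. The derivative of $(1+q)^{-1/2}$ has absolute value at least $2^{-5/2}$ on $[0,1]$, so
$$|\langle\mu_z,\Delta\rangle|=c_z|c_z-c_{z'}|\,(1+\|\ell_z\|^2)\ge\frac{|q_z-q_{z'}|}{8}\ge\kappa.$$

A union bound gives failure probability at most $\binom r2\cdot4\alpha\le\delta$. ∎

## B Proof of Theorem 1

None of the random events in this appendix depends on the fillers. The conclusions therefore hold simultaneously for all fillers allowed by Assumption 1.

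### B.1 Proof of Lemma 2

The coefficients of the embeddings in $h(x)$ are positive and sum to $2$. Thus, for an instance of $z$, we have $\|h(x)\|\le2$ and $\big|\|h(x)\|^2-c_z^{-2}\big|\le4\nu_0$. It follows that
$$\|\hat h(x)-c_zh(x)\|=c_z\big|c_z^{-1}-\|h(x)\|\big|\le4\nu_0 .$$

Let $x_i\in D_1$ have template $z_i$, and let $x$ be an admissible instance of $z$. The two strings share only literals, so $\langle h(x_i),h(x)\rangle$ is within $4\nu_0$ of $1+\langle\ell_{z_i},\ell_z\rangle$. Combining these estimates,
$$\big|\langle\hat h(x_i),\hat h(x)\rangle-\langle\mu_{z_i},\mu_z\rangle\big|\le4\nu_0+8\nu_0+4\nu_0=16\nu_0. \tag{4}$$

Define
$$s_z=\frac1M\sum_i\tilde y_i\langle\mu_{z_i},\mu_z\rangle.$$
Since $\mathbb E\tilde y_i^2\le2+\sigma^2$, Markov's inequality gives $\frac1M\sum_i\tilde y_i^2\le B^2$ except with probability $\delta$. On this event $\frac1M\sum_i|\tilde y_i|\le B$. Hence $\|v\|\le B$, and (4) gives the claimed approximation.

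It remains to separate the scores. Lemma 1 fails with probability at most $\delta$. Some template is missing from $D_1$ with probability at most $re^{-pM}\le\delta$. Suppose neither happens, and condition on $\theta$, the templates and the unperturbed labels.

For $z\ne z'$, the difference $s_z-s_{z'}$ is then Gaussian with standard deviation at least $\kappa/M$. It lies in $[-g,g]$ with probability at most $gM/\kappa=\delta/r^2$. A union bound over pairs finishes the proof. ∎

### B.2 Proof of Lemma 3

Write $D_2=\{(x'_i,y_i)\}_{i\le n_2}$. Let $z'_i$ be the template of $x'_i$, and let $n_z$ count the examples with template $z$. Each of the following fails with probability at most $\delta$:

1. Every template occurs among $z'_1,\dots,z'_M$, by a union bound.
2. Every $n_z$ is at least $pn_2/2$, by the Chernoff bound.
3. $\frac1{n_2}\sum_iy_i^2\le B^2$, by Markov's inequality.

Assume all three, and put $\tau=16B\nu_0$.

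**Features.** In Stage 2 we have $f(x)=\langle a,\Psi(x)\rangle$, where $\Psi(x)$ consists of a constant $1$ and the $M$ neuron outputs. Define
$$\Psi_z=\big(1,\ \mathrm{ReLU}(s_z-s_{z'_1}),\ \dots,\ \mathrm{ReLU}(s_z-s_{z'_M})\big).$$
By Lemma 2, admissible instances $x,x'$ of $z$ satisfy
$$\|\Psi(x)-\Psi_z\|_\infty\le2\tau,\qquad\|\Psi(x)-\Psi(x')\|\le2\tau\sqrt M. \tag{5}$$

Consider the piecewise linear function that equals $1$ at $s_z$ and $0$ at the other scores, and is constant beyond the extreme scores. Its slopes have absolute value at most $1/g$. Its kinks lie at $s_z$ and the adjacent scores, and all of these are available by item 1. Thus there is a vector $a^z$ with
$$\langle a^z,\Psi_{z'}\rangle=\mathbf 1\{z=z'\},\qquad\|a^z\|_1\le4/g .$$

**The minimizer.** Let $\hat a$ minimize the Stage 2 objective, with residuals $e_i=\langle\hat a,\Psi(x_i')\rangle-y_i$. Comparison with $a=0$ gives $\frac1{n_2}\sum_ie_i^2\le B^2$ and $\|\hat a\|\le B/\sqrt\lambda$. Stationarity in the direction $a^z$ reads
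$$\frac1{n_2}\sum_ie_i\langle a^z,\Psi(x'_i)\rangle=-\lambda\langle\hat a,a^z\rangle .$$
By (5), $\langle a^z,\Psi(x'_i)\rangle$ is within $8\tau/g$ of $\mathbf 1\{z'_i=z\}$. Using item 2 and $2\tau\le\sqrt\lambda$, we obtain
$$\Big|\frac1{n_z}\sum_{i:\,z'_i=z}e_i\Big|\le\frac{8B}{pg}\big(2\tau+\sqrt\lambda\big)\le\frac\epsilon8 .$$
Also by (5), the predictions on two admissible instances of $z$ differ by at most $2B\tau\sqrt{M/\lambda}=\epsilon/8$. Therefore $|\langle\hat a,\Psi(x)\rangle-\bar y_z|\le\epsilon/4$.

**Convergence.** Since $\|v\|\le B$, every string satisfies $\|\Psi(x)\|^2\le5B^2M$. The Hessian of the objective thus has spectrum in $[\lambda,1/\eta]$. After $t$ steps, the iterate is within $e^{-\eta\lambda t}B/\sqrt\lambda$ of $\hat a$. By (1), this changes any prediction by at most $\epsilon/4$. ∎

### B.3 Completing the proof

Condition on the templates of $D_2$, and assume item 2. The error $\bar y_z-f^*(z)$ is a centered Gaussian with variance at most $2\sigma^2/(pn_2)$. Except with probability $\delta$, all $r$ errors have absolute value at most
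$$2\sigma\sqrt{\frac{\ln(2r/\delta)}{pn_2}}\le\frac\epsilon2.$$
Together with Lemmas 2 and 3, this proves the theorem with total failure probability $8\delta$. The polynomial bounds follow from (1) and $r\le1/p$. ∎

## C Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Give the rarest template the label $2\epsilon$ or $-2\epsilon$, and give all others the label $0$. The learner distinguishes these two cases with probability $3/4$, so the two laws of the sample have total variation distance at least $1/2$.

This distance is at most $np$, because the samples can be coupled to agree unless the rarest template appears. For $\sigma>0$, the Kullback–Leibler divergence is $8np\epsilon^2/\sigma^2$, and Pinsker's inequality forces it to be at least $1/2$. ∎

**Proof of Proposition 2.** Fix a model. By Bessel's inequality, $\langle v_j,\phi(u)\rangle\to0$ along any sequence of distinct tokens. Taking fillers along such a sequence, the output on instances of $z$ tends to $F(c_z)$, where
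$$F(c)=a_0+\sum_ja_j\,\mathrm{ReLU}\big(c\langle v_j,\phi_0\rangle+b_j\big).$$
This function has at most $M+1$ linear pieces. If the error is at most $1/2$, then templates with equal $q_z$ have equal labels, and the labels sorted by $q_z$ change sign at most $M+1$ times.

The ordering is determined by the signs of the $\binom r2$ quadratics $q_z-q_{z'}$ in $w$. Any $N\ge k\ge2$ polynomials of degree at most $D$ in $k$ variables have at most $(50DN/k)^k$ sign patterns (Matoušek, 2002, Theorem 6.2.1). So there are at most $(50r^2)^k$ orderings.

If $M+1\le r/4$, the number of attainable labelings is therefore at most
$$2(50r^2)^k\sum_{i\le r/4}\binom ri\le2(50r^2)^k\,2^{0.82r}.$$
This is less than $2^r$ when $r\ge Ck\log k$. ∎

## D Proof of Theorem 2

Since $R\ge2$, we have $m\le J\le k/2$. Define $z_S$ as before for every $S\subseteq[J]$. The additional pairs are used only in the analysis.

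Let $w^S$ be the attention vector of an instance of $z_S$. Let $\omega$ consist of the positional Gaussians and the Gaussian of the classification token. Put $\bar w^S=\mathbb E[w^S\mid\omega]$ and
$$H(S)=\big(\gamma\bar w^S_1,\dots,\gamma\bar w^S_k,\ \sqrt\Gamma\,\bar w^S_{k+1}\big)\in L^2(\omega;\mathbb R^{k+1}).$$
Instances $x,x'$ of $z_S,z_T$ with disjoint fillers have independent attention vectors given $\omega$. Hence
$$K_{\rm att}(x,x')=\langle H(S),H(T)\rangle,$$
$$K_{\rm att}(x,x)=Q(S):=\Gamma\sum_i\mathbb E(w_i^S)^2+2\sum_{a\in S}\mathbb E\,w^S_{2a-1}w^S_{2a}.$$

Write $V=\mathbb E(w_1^\emptyset)^2$, $Q_0=Q(\emptyset)=\Gamma(k+1)V$ and $G_0=\|H(\emptyset)\|^2$. Jensen's inequality gives $V\ge(k+1)^{-2}$ and $G_0\le\gamma^2kV+\Gamma V$. Thus
$$Q_0-G_0\ge kV\ge\frac{Q_0}{2\Gamma}. \tag{6}$$

### D.1 Mixed differences of the attention layer

**Lemma 4.** For every $S\subseteq[J]$ and every position $i$, we have $\mathbb E(w_i^S)^2\le eV$.

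*Proof.* Let $Y_j=\exp(\beta(\xi_{x_j}+\gamma\zeta_j))$, so that $w_i=Y_i/\sum_jY_j$. From each of the $J$ pairs, delete one position other than $i$ from the denominator. This can only increase $w_i$, and the remaining $k+1-J$ variables are independent copies of one variable $Y$.

Put $\mathcal L(t)=\mathbb Ee^{-tY}$. For $N$ independent copies,
$$\mathbb E\Big(\frac{Y_1}{Y_1+\dots+Y_N}\Big)^2=\int_0^\infty\mathcal L(t)^{N-1}\;t\,\mathbb E[Y^2e^{-tY}]\,dt .$$
The case $N=1$ shows that $t\,\mathbb E[Y^2e^{-tY}]\,dt$ is a probability measure. The case $N=k+1$ gives $V$. By Jensen's inequality, the value at $N=k+1-J$ is at most
$$V^{1-J/k}\le V(k+1)^{2J/k}\le eV.\qquad∎$$

For a function $F$ on subsets, write $\Delta_AF=\sum_{S\subseteq A}(-1)^{|A\setminus S|}F(S)$. Then $F(S)=\sum_{A\subseteq S}\Delta_AF$.

**Lemma 5.** For every $A\subseteq[J]$,
$$|\Delta_AQ|\le11Q_0\binom J{|A|}^{-1},\qquad\|\Delta_AH\|^2\le25Q_0\binom J{|A|}^{-1}.$$

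*Proof.* Fix $\omega$ and positions $i,j$ in pair $a$, possibly equal. Let $F(S)$ be either $\mathbb E[w_i^S\mid\omega]$ or $\mathbb E[w_i^Sw_j^S\mid\omega]$. We use the identities
$$w_i=\int_0^\infty Y_ie^{-t\sum_lY_l}\,dt,\qquad w_iw_j=\int_0^\infty tY_iY_je^{-t\sum_lY_l}\,dt .$$

Given $\omega$, the expected integrands factor over the pairs and the remaining positions. A pair $b\ne a$ contributes $\mathbb E[e^{-tY_{2b-1}}e^{-tY_{2b}}\mid\omega]$. Call this factor $L_b^1(t)$ if $b\in S$ and $L_b^0(t)$ otherwise.

When $b\in S$, the two exponentials are monotone in the same direction in one shared Gaussian. They are therefore positively correlated, and $L_b^1\ge L_b^0\ge0$.

Hold the state of pair $a$ fixed. A mixed difference in the other pairs replaces some factors by $L_b^1-L_b^0$, so it is nonnegative. These differences sum to the value of $F$ when all other pairs lie in $S$. Applying this to both states of pair $a$ gives
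$$\sum_{A\subseteq[J]}|\Delta_AF|\le2F([J]\setminus\{a\})+F([J]).$$
For a position outside the pairs, the same argument shows that the sum equals $F([J])$. The sum also equals $F([J])$ for the function $S\mapsto\mathbf 1\{a\in S\}F(S)$.

Average over $\omega$ and apply Lemma 4, with Cauchy–Schwarz for the cross terms. This gives
$$\sum_A|\Delta_AQ|\le3\Gamma(k+1)eV+2JeV\le11Q_0 .$$
Likewise, $\sum_A|\Delta_A\bar w_i|$ has $L^2(\omega)$ norm at most $3\sqrt{eV}$, so
$$\sum_A\|\Delta_AH\|^2\le9e\,\Gamma(k+1)V\le25Q_0.$$
The $J$ pairs are exchangeable. Hence $|\Delta_AQ|$ and $\|\Delta_AH\|$ depend only on $|A|$, and the lemma follows. ∎

### D.2 The parity component of the kernel

From now on $S,T\subseteq[m]$. Let $N_{ST}=K(x,x')$ for instances $x,x'$ of $z_S,z_T$ with disjoint fillers, and let $E_S=K(x,x)-N_{SS}$. Put $\chi_S=(-1)^{|S|}$ and $v_*=\mathrm{var}(3Q_0/2)$.

**Lemma 6.** The matrix $N$ is positive semidefinite, and
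$$\chi^\top N\chi\le\frac{2v_*}{(R-1)^{2m}},\qquad E_S\ge\frac{v_*}{3\Lambda\Gamma}.$$

*Proof.* **Extending the covariance.** For $s\in\mathbb C^m$, set $Q(s)=\sum_{A\subseteq[m]}\Delta_AQ\prod_{a\in A}s_a$, and define $H(s)$ in the same way. Let $G(s,s')=\langle H(s),H(s')\rangle$, with the inner product extended bilinearly. At indicator vectors, these functions take their original values.

Put $\epsilon_0=mR/\sqrt J=1/(200\Gamma)$. We have $\binom mj\binom Jj^{-1}\le(m/J)^j$ and $\binom mj\le m^j$. On the polydisc $|s_a|,|s'_a|\le R$, Lemma 5 therefore gives
$$|Q(s)-Q_0|\le11Q_0\sum_{j\ge1}\epsilon_0^j\le12\epsilon_0Q_0,$$
$$\|H(s)-H(0)\|\le5\sqrt{Q_0}\sum_{j\ge1}\epsilon_0^j\le6\epsilon_0\sqrt{Q_0}.$$
Since $\|H(0)\|^2\le Q_0$, it follows that $|G(s,s')-G_0|\le13\epsilon_0Q_0$.

Define
$$\Sigma=\begin{pmatrix}Q(s)&G(s,s')\\G(s,s')&Q(s')\end{pmatrix},$$
and let $\Sigma_0$ be its value at the origin. Then $\|\Sigma-\Sigma_0\|\le25\epsilon_0Q_0=Q_0/(8\Gamma)$. The least eigenvalue of $\Sigma_0$ is $Q_0-G_0$. By (6), we can write $\Sigma=\Sigma_0^{1/2}(I+P)\Sigma_0^{1/2}$ with $\|P\|\le1/4$.

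**Extending the kernel.** For $y\in\mathbb R^2$, consider the density formula
$$p_\Sigma(y)=\frac{\exp(-y^\top\Sigma^{-1}y/2)}{2\pi\sqrt{\det\Sigma}},$$
with the square root continued from the origin. It is holomorphic on the polydisc. We have $\|(I+P)^{-1}-I\|\le1/3$ and $|\det(I+P)|\ge9/16$, so
$$|p_\Sigma(y)|\le2\,p_{3\Sigma_0/2}(y).$$

Because $\sum_S\chi_S=0$, adding a constant to $\psi$ does not change $\chi^\top N\chi$. To bound this quantity, we may thus center $\psi$ under $\mathcal N(0,3Q_0/2)$. The function
$$\mathcal K(s,s')=\int\psi(y_1)\psi(y_2)\,p_\Sigma(y)\,dy$$
is holomorphic by dominated convergence. By Cauchy–Schwarz, $|\mathcal K|\le2v_*$. Its alternating sum over $\{0,1\}^{2m}$ is
$$\chi^\top N\chi=\int_{[0,1]^{2m}}\partial_{s_1}\cdots\partial_{s_m}\partial_{s'_1}\cdots\partial_{s'_m}\mathcal K .$$
Cauchy's estimate on discs of radius $R-1$ gives the first inequality.

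**The diagonal.** Let $\hat\psi_j(S)$ be the orthonormal Hermite coefficients of $y\mapsto\psi(\sqrt{Q(S)}\,y)$, for the original $\psi$. Put $\varrho_{ST}=\langle H(S),H(T)\rangle/\sqrt{Q(S)Q(T)}$. Then
$$N_{ST}=\sum_{j\ge0}\hat\psi_j(S)\hat\psi_j(T)\varrho_{ST}^j,$$
which is positive semidefinite by the Schur product theorem. Moreover,
$$E_S=\sum_{j\ge1}\hat\psi_j(S)^2(1-\varrho_{SS}^j)\ge(1-\varrho_{SS})\,\mathrm{var}(Q(S)).$$
The estimates above give $|Q(S)-Q_0|\le0.06\,Q_0$ and $Q(S)-\|H(S)\|^2\ge3Q_0/(8\Gamma)$. Hence $1-\varrho_{SS}\ge1/(3\Gamma)$. Finally, $Q(S)\le3Q_0/2\le2Q(S)$, so regularity gives $\mathrm{var}(Q(S))\ge v_*/\Lambda$. ∎

### D.3 Completing the proof

Let $Z\in\{0,1\}^{n\times r}$ record the templates of the training examples, and let $E_*=\min_SE_S$. Since the fillers are disjoint, the training kernel matrix $\mathbf K$ is $ZNZ^\top$ plus a diagonal matrix with entries at least $E_*$.

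For ridge $\lambda'\ge0$, put $\alpha=(\mathbf K+\lambda'I)^{-1}y$. The predictions on instances with new fillers form the vector $\hat f=NZ^\top\alpha$. As $y\in\{\pm1\}^n$,
$$\alpha^\top ZNZ^\top\alpha\le y^\top(\mathbf K+\lambda'I)^{-1}y\le n/E_* .$$

If every prediction has error at most $1/2$, then $\chi^\top\hat f\ge r/2$. Cauchy–Schwarz for the form $N$ gives
$$\frac{r^2}4\le(\chi^\top N\chi)\,\frac n{E_*}.$$
Using Lemma 6, $r=2^m$ and $2(R-1)\ge R$, we conclude that
$$n\ge\frac{4^m(R-1)^{2m}}{24\Lambda\Gamma}\ge\frac{R^{2m}}{24\Lambda\Gamma}.\qquad∎$$
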